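# The Regularized Higher-Order GSVD Is an Optimal Equivariant Estimator of a Common Feature in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order generalized singular value decomposition (HO-GSVD) is used to find features shared by $N$ data matrices. Its extension to rank-deficient matrices contains a parameter $\pi$ whose optimal value was left open. We study a Gaussian signal-plus-noise model with proportionally growing dimensions, an arbitrary unknown column basis and one feature that is not too weak. When the matrices carrying the feature have equal size and carry it with equal strength, we find the exact noise level up to which an equivariant method can estimate or detect it. Below this level, an extremal HO-GSVD vector with an explicit parameter $\pi_\star$ attains the best asymptotic accuracy of all equivariant estimators. The sum defining the HO-GSVD is taken over the matrices carrying the feature, and $\pi_\star$ can be nonpositive for very wide matrices. For a feature common to $N\ge3$ such matrices, every other fixed $\pi>0$ fails near the threshold, and $\pi_\star$ can be estimated from the data given a priori bounds. For unequal sizes and strengths we prove a weaker statement: if the corresponding parameters are positive, all recoverable information lies in a vanishing spectral window of an explicitly weighted HO-GSVD.

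## 1. Introduction

The *generalized singular value decomposition* (GSVD) [1] compares two matrices by expanding their rows in one basis. The *higher-order GSVD* (HO-GSVD) of Ponnapalli, Saunders, Van Loan and Alter [2] does the same for $N$ matrices $A_i\in\mathbb R^{m_i\times n}$ of full column rank. Kempf, Goulart and Duncan [3] removed the rank condition on the individual matrices. Let $A=QR$ be a thin QR factorization of the stacked matrix, with $A_i=Q_iR$. Their right basis vectors are $v=R^Tz$, where $z$ runs through the eigenvectors of
$$T_\pi=\frac1N\sum_{i=1}^N(Q_i^TQ_i+\pi I)^{-1},\qquad \pi>0. \tag{1.1}$$
The decomposition of [2] is the case $\pi=0$.

A feature is *common* to the datasets if $Q_i^TQ_iz=z/N$ for all $i$. It is shown in [3] that these vectors are exactly the eigenvectors for the lowest possible eigenvalue of $T_\pi$, whatever the value of $\pi$. Noisy data have no such vector, and the lowest eigenvector is used instead. This raises three questions. When does that eigenvector say anything about the underlying feature? How should $\pi$ be chosen, a problem left open in [3]? Could a different method do better?

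We answer these questions in a Gaussian model with one feature. The competing methods are all those that, like the GSVD, respect an arbitrary change of column basis. Suppose that the matrices have equal size and $M$ rows in total, and that $n/M\to\gamma\in(0,1)$. For a common feature of strength $\rho\ge\sqrt\gamma$ and noise level $\varepsilon$, the HO-GSVD with
$$\pi_\star=\frac{(\rho^2+\varepsilon^2)(1+\varepsilon^2)-N\gamma\varepsilon^2}{N(1+\varepsilon^2-\gamma)} \tag{1.2}$$
is asymptotically at least as accurate as every competitor, regardless of computational cost. Nonpositive values of (1.2) are interpreted through (2.5) below. The shift in (1.1) was introduced to make the inverses exist, but it is needed for optimality even when every $A_i$ has full rank.

Phase transitions for extremal eigenvalues go back to [4, 5]. For two samples with unknown covariance, Johnstone and Onatski [6] determine the limits of invariant tests. Recent work on subspaces shared by many matrices [7, 8, 9] concerns low-rank signals and Euclidean geometry on the columns. Here the signal is not of low rank and no column geometry is known. The normalized matrices $Q_i$ are therefore strongly dependent.

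Deriving a spectral method from the posterior distribution is the idea behind the Bethe and TAP Hessians [10, 11]. It has recently given sharp thresholds in multi-view models [12, 13], and the optimality of principal components for spherical priors is discussed in [14]. Our matrix $H$ in Section 3 is of this type. We show that it is a linearization of (1.1), and we prove optimality by an exact integration by parts.

Section 2 states the main results and Section 3 proves them. Section 4 treats other values of $\pi$, and Section 5 makes the comparison with earlier decompositions. Section 6 estimates $\pi_\star$ from the data, and Section 7 gives an example.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Random limits are in probability, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $M$.

## 2. Main results

Let $N\ge2$, and suppose that a feature is present in the first $k$ matrices, $1\le k\le N$. The data are
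$$A_i=(X_i+\varepsilon E_i)L,\qquad X_i=\begin{cases}\big[\sqrt M\rho s_iu_i,\ (I-u_iu_i^T)\Omega_i\big],& i\le k,\\ [\,0,\ \Omega_i\,],& i>k.\end{cases} \tag{2.1}$$
The matrices $E_i\in\mathbb R^{m_i\times n}$ and $\Omega_i\in\mathbb R^{m_i\times(n-1)}$ are standard Gaussian, the $u_i$ are uniform unit vectors, and all are independent. The vector $s\in\mathbb R^k$ has positive entries and unit norm. The invertible matrix $L$ is arbitrary and unknown.

The noise-free matrices $X_iL$ have the exact right basis vector $v_\star=L^Te_1$. Its generalized singular values are the $s_i$, and each left vector $u_i$ is orthogonal to the rest of its matrix. In the terminology of [3], $v_\star$ is common if $k=N$ and the $s_i$ are equal, and isolated if $k=1$. The *null model* is $A_i=E_iL$.

We fix $N,k,s,\rho$ and $\varepsilon>0$, and let $M=\sum m_i\to\infty$ with
$$n=\gamma M+O(1),\quad m_i=\mu_iM+O(1),\quad 0<\gamma<1,\quad\mu_i>0,\quad\rho^2\ge\gamma. \tag{2.2}$$
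Rank deficiency, $m_i<n$, is allowed. At $\rho=1$ the feature has the energy of an average column of the signal. Put $\mu=\mu_1+\dots+\mu_k$. The model is *balanced* if $m_1=\dots=m_k$ and $s_i=1/\sqrt k$.

An estimator $\hat v$ is *equivariant* if $\hat v(AL')$ is parallel to $L'^T\hat v(A)$ for every invertible $L'$. A test is *invariant* if it is unchanged by $A\mapsto AL'$. Accuracy is measured by $\cos^2(v,v')$, the squared cosine of the angle between $R^{-T}v$ and $R^{-T}v'$. This is the geometry in which the HO-GSVD basis is orthonormal.

Define $p_\star=(\alpha,\beta)$ by
$$\frac{(1-\gamma)\beta}{1-\beta}=\frac{\gamma\varepsilon^2}{1+\varepsilon^2},\qquad \frac{(1-\gamma)\alpha}{1-\alpha}=\frac{\gamma\varepsilon^2}{1+\varepsilon^2}+\frac{\rho^2}{\varepsilon^2}. \tag{2.3}$$
By (2.2), $p_\star$ lies in $\mathcal R=\{(a,b):0<b<\gamma<a<1\}$. For $t,t'\in(0,1)$ let
$$\phi(t)=\frac\gamma t-\frac{1-\gamma}{1-t},\qquad \chi(t,t')=1+\frac{(t-\gamma)(t'-\gamma)}{\gamma(1-\gamma)},\qquad\kappa=1-\frac1\chi.$$
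The function $\phi$ is a decreasing bijection onto $\mathbb R$ that vanishes at $\gamma$. For $g>0$ put $t_g=\phi^{-1}(g\phi(t))$. For $p=(a,b)$ and $p'=(a',b')$ in $\mathcal R$ put
$$p_g=(a_g,b_g),\qquad K(p,p')=\kappa(a,a')+(k-1)\kappa(b,b').$$
Finally, set
$$\pi_i=\frac{(\rho^2s_i^2+\mu_i\varepsilon^2)(1+\varepsilon^2)-\gamma\varepsilon^2}{1+\varepsilon^2-\gamma},\qquad\nu=\frac{\phi(\beta)}{\phi(\beta)-\phi(\alpha)}, \tag{2.4}$$
$$F=\sum_{i=1}^k s_i^2\,Q_i^T(Q_iQ_i^T+\pi_iI)^{-1}Q_i. \tag{2.5}$$

In the balanced case all $\pi_i$ equal one number $\pi_\star$, which is (1.2) when $k=N$. If moreover $\pi_\star>0$, then $F=I-\pi_\star T_{\pi_\star}$, so the top eigenvector of $F$ is the lowest HO-GSVD eigenvector. For $k=N$ and $\rho\ge1$, positivity holds whenever $N\gamma<4$, that is, when each matrix has fewer than four times as many columns as rows.

**Theorem 2.1.** *Assume (2.1) and (2.2), that the model is balanced, and that $K(p_\star,p_\star)>\mu$. Let $g_\star$ be the unique solution in $(0,1)$ of $K(p_\star,(p_\star)_g)=\mu$. Let $z_H$ be the top unit eigenvector of $F$, and put $v_H=R^Tz_H$.*

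*(a) The matrix $F$ is well defined w.h.p., its largest eigenvalue tends to $\nu$, and all others are below $\nu-c$ w.h.p. In the null model, all its eigenvalues are below $\nu-c$ w.h.p.*

*(b) Every equivariant estimator satisfies*
$$\cos^2(\hat v,v_\star)=q_\star\cos^2(\hat v,v_H)+o_P(1),\qquad q_\star=\frac{(\alpha-\beta)(\alpha-g_\star\alpha_{g_\star})}{\alpha^2}>0. \tag{2.6}$$
*In particular, $v_H$ attains the accuracy $q_\star$, and no equivariant estimator exceeds it.*

*(c) Let $u$ and $\hat u$ be the normalized stacks of the vectors $u_i$ and $(Q_iQ_i^T+\pi_\star I)^{-1}Q_iz_H$, $i\le k$. Then $(\hat u^Tu)^2\to1-g_\star$. No unit vector computed from $\operatorname{range}(A)$ does asymptotically better.*

By (2.6), an estimator is correlated with the feature only to the extent that it is correlated with the HO-GSVD vector.

**Theorem 2.2.** *Assume (2.1) and (2.2) and that the model is balanced. If $K(p_\star,p_\star)\le\mu$, then $\cos^2(\hat v,v_\star)\to0$ for every equivariant estimator. If the inequality is strict, every invariant test whose rejection probability tends to zero in the null model also has power tending to zero.*

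As $\varepsilon$ increases, (2.2) and (2.3) show that $\alpha$ and $\beta$ move monotonically to $\gamma$. Thus $K(p_\star,p_\star)$ decreases strictly from $1+(k-2)\gamma$ to $0$. If $1+(k-2)\gamma>\mu$, the two theorems meet at a unique noise level $\varepsilon_c>0$.

**Theorem 2.3.** *Assume (2.1) and (2.2), with arbitrary $m_i$ and $s_i$, and suppose that all $\pi_i>0$. Let $\theta_M\sqrt M\to\infty$, and let $\Pi$ be the spectral projector of $F$ for $[\nu-\theta_M,\nu+\theta_M]$. For an equivariant estimator, let $\hat z$ and $z_\star$ be the normalizations of $R^{-T}\hat v$ and $R^{-T}v_\star$. Then $\hat z^T(I-\Pi)z_\star\to0$.*

## 3. Common and isolated subspaces in noise

Let $P=QQ^T$. Invariant tests depend only on $P$, and so does $Q\hat z$, up to sign, for an equivariant estimator. Our statements are unaffected by replacing $(Q,R)$ with $(QO,O^TR)$ for orthogonal $O$. We may therefore take $Q$ and $\hat z$ to be functions of $P$. In the null model, $P$ is a uniformly distributed projector of rank $n$.

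Let $J_i$ project onto the rows of block $i$, and put $J=J_1+\dots+J_k$. Regard the $u_i$ as vectors in $\mathbb R^M$, and set
$$U=[u_1,\dots,u_k],\qquad u=k^{-1/2}\textstyle\sum_iu_i,\qquad\Gamma=U^TPU.$$
For $p=(a,b)\in\mathcal R$ put $\Gamma_p=bI+(a-b)ss^T$ and $\Theta_p=\phi(\Gamma_p)$. On $\operatorname{range}(J)$ define
$$H_p=k\sum_{i,j\le k}(\Theta_p)_{ij}J_iPJ_j+k\sum_{i\le k}\big(\mu_i-(\Theta_p\Gamma_p)_{ii}\big)J_i. \tag{3.1}$$
Operators and vectors on $\operatorname{range}(J)$ are extended by zero when necessary. For $p=p_\star$ we write $\Gamma_\star,\Theta,H$.

From (2.3),
$$\beta\phi(\beta)=\frac{\gamma}{1+\varepsilon^2},\qquad\alpha\phi(\alpha)=\beta\phi(\beta)-\frac{\rho^2}{\varepsilon^2},\qquad\phi(\beta)=\frac{1+\varepsilon^2-\gamma}{\varepsilon^2(1+\varepsilon^2)}.$$
Let $Q_s$ be the stack of the $s_iQ_i$, and let $D=\operatorname{diag}(Q_iQ_i^T+\pi_iI)_{i\le k}$. Substitution in (3.1) gives
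$$H=k\phi(\beta)\big(D-\nu^{-1}Q_sQ_s^T\big),\qquad F=Q_s^TD^{-1}Q_s. \tag{3.2}$$

### 3.1. What the data reveal

This subsection does not assume balance. Almost surely $0\prec\Gamma\prec I$, and we can write
$$P=P'+YY^T,\qquad Y=PU\Gamma^{-1/2}=U\Gamma^{1/2}+W(I-\Gamma)^{1/2}. \tag{3.3}$$
Here $[U,W]$ has orthonormal columns, and $P'$ is a projector of rank $n-k$ that annihilates them.

**Lemma 3.1.** *There is a random $k\times k$ matrix $\Xi\succ0$, independent of $U$, with the following properties.*

*(a) Given $(U,\Xi)$, the density of $P$ relative to the uniform law is*
$$f=C(\Xi)\det(\Gamma)^{-M/2}\exp\big(-\tfrac M2\operatorname{tr}\Xi\Gamma^{-1}\big).$$

*(b) With $\hat\Theta=\Gamma^{-1}-\Gamma^{-1}\Xi\Gamma^{-1}$, we have $\mathbb E\|\Gamma-\Gamma_\star\|^2+\mathbb E\|\hat\Theta-\Theta\|^2=O(1/M)$.*

*(c) For every bounded $z=z(P)$,*
$$(z^Tz_\star)^2=\frac{\alpha-\beta}{\alpha^2}(z^TQ^TUs)^2+o_P(1).$$

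*Proof.* Divide the first column of $AL^{-1}$ by $\varepsilon$ and the others by $\sqrt{1+\varepsilon^2}$. This leaves $P$ unchanged and gives $\tilde A=UB+\tilde A_\perp$, where $\tilde A_\perp$ is standard Gaussian on $\operatorname{range}(U)^\perp$. The matrix $B$ is independent of $(U,\tilde A_\perp)$ and has independent columns. The first is $\mathcal N(\sqrt M\rho s/\varepsilon,I)$ and the others are $\mathcal N(0,\varepsilon^2I/(1+\varepsilon^2))$. Set $\Xi=BB^T/M$.

By the Woodbury identity,
$$\Gamma^{-1}-I=\big(B(\tilde A_\perp^T\tilde A_\perp)^{-1}B^T\big)^{-1}.$$
Given $B$, the right side is Wishart with $M-n$ degrees of freedom and scale $(M\Xi)^{-1}$ [15, Thm. 3.2.11]. Hence $\Gamma$ has density proportional to
$$\det(\Gamma^{-1}-I)^{(M-n-k-1)/2}\det(\Gamma)^{-k-1}\exp\big(-\tfrac M2\operatorname{tr}\Xi\Gamma^{-1}\big).$$
For uniform $P$ it has the matrix beta density, proportional to $\det(\Gamma)^{(n-k-1)/2}\det(I-\Gamma)^{(M-n-k-1)/2}$. Both laws of $P$ are invariant under the orthogonal maps fixing $U$. By (3.3), these maps act transitively on the projectors with given $\Gamma$. The quotient of the two densities proves (a).

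For (b), write $\Gamma^{-1}=I+\Xi^{-1/2}S\,\Xi^{-1/2}$, where $MS$ is standard Wishart with $M-n$ degrees of freedom. By (2.3), both $S-(1-\gamma)I$ and $\Xi-(1-\gamma)\Gamma_\star(I-\Gamma_\star)^{-1}$ are $O(M^{-1/2})$ in every $L^r$. Every fixed moment of $\Xi^{-1}$ is bounded for large $M$, because $\Xi$ dominates a multiple of a normalized $k\times k$ Wishart matrix. Claim (b) follows, since $1/t-(1-\gamma)/(t(1-t))=\phi(t)$.

For (c), note that $r=Qz_\star$ is parallel to $\tilde A(\tilde A^T\tilde A)^{-1}e_1$. Thus $P-rr^T$ projects onto the span of the last $n-1$ columns of $\tilde A$. The preceding calculation for those columns gives $U^T(P-rr^T)U\to\beta I$. Therefore $U^Tr=\pm\sqrt{\alpha-\beta}\,s+o_P(1)$.

Now $r=PU\Gamma^{-1}U^Tr+P'r$. Given $(U,P)$, the law of $P'r$ is rotation invariant in $\operatorname{range}(P')$, so $(Qz)^TP'r\to0$. Since $\Gamma^{-1}s\to s/\alpha$, this proves (c). ∎

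The next lemma is the reason for the optimality of the HO-GSVD.

**Lemma 3.2.** *Let $\mathcal M=\mathbb E[uu^T\mid P,\Xi]$. Then $\mathbb E\|H\mathcal M\|_F^2=O(1/M)$. Consequently $x^THu\to0$ for every $x=x(P)$ with $\|x\|=O_P(1)$.*

*Proof.* Given $(P,\Xi)$, the vector $\bar u=\sum u_i$ has density proportional to $f$ on a product of unit spheres. This density is smooth when extended by zero to singular $\Gamma$. Since $d\log f=-\frac M2\operatorname{tr}(\hat\Theta\,d\Gamma)$, the gradient of $\log f$ is the tangential part of $-My$, where
$$y=\sum_{i,j}\hat\Theta_{ij}J_iPu_j.$$

For fixed $x$, the tangent field $(J-UU^T)x$ has divergence $-\sum_i(m_i-1)x^Tu_i$. Apply the divergence theorem to $f\cdot(x'^T\bar u)(J-UU^T)x$. As $x$ and $x'$ are arbitrary,
$$\mathbb E\Big[\Big((J-UU^T)y+\sum_i\frac{m_i-1}Mu_i\Big)\bar u^T\,\Big|\,P,\Xi\Big]=\frac1M\,\mathbb E[J-UU^T\mid P,\Xi].$$
The right side has Frobenius norm at most $M^{-1/2}$. Because $u_i^Ty=(\hat\Theta\Gamma)_{ii}$, the vector in parentheses equals
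$$k^{-1}H\bar u+O\big(\|\hat\Theta-\Theta\|+\|\Gamma-\Gamma_\star\|+M^{-1}\big).$$
Lemma 3.1(b) and Jensen's inequality give the first claim.

For bounded $x$ we have $\mathbb E(x^THu)^2=\mathbb E[x^TH\mathcal MHx]=O(M^{-1/2})$. Truncation gives the second claim. ∎

*Proof of Theorem 2.3.* Put $z=(I-\Pi)\hat z$ and $x=D^{-1}Q_s(I-F/\nu)^\dagger z$, so that $\|x\|\le C/\theta_M$. By (3.2), $x^TH=k\phi(\beta)z^TQ_s^T$. Lemma 3.2 gives
$$k\phi(\beta)\,\mathbb E(z^TQ_s^Tu)^2=\mathbb E[x^TH\mathcal MQ_sz]\le\frac C{\theta_M\sqrt M}.$$
Since $\sqrt k\,Q_s^Tu=Q^TUs$, Lemma 3.1(c) completes the proof. ∎

### 3.2. The extremal eigenvalues

From now on the model is balanced. The second term of (3.1) is then $\ell I$, where $\ell=\mu-a\phi(a)-(k-1)b\phi(b)$. For fixed $p\in\mathcal R$ define
$$\Delta(g)=\frac\mu g-\phi(a)a_g-(k-1)\phi(b)b_g-\ell.$$
The identities of Appendix A give
$$\Delta(g)=\frac{1-g}g\big(\mu-K(p,p_g)\big),\qquad\Delta'(g)=-\frac{\mu-K(p_g,p_g)}{g^2}. \tag{3.4}$$

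As $g$ increases, $a_g$ and $b_g$ move away from $\gamma$. Hence $K(p,p_g)$ and $K(p_g,p_g)$ increase strictly from zero. Let $g_e\in(0,\infty]$ be the supremum of the $g$ with $K(p_g,p_g)<\mu$. Then $\Delta$ is a decreasing bijection from $(0,g_e)$ onto an interval $(\delta_e,\infty)$, and it increases beyond $g_e$. Denote the inverse of this bijection by $g(\delta)$.

**Lemma 3.3.** *In the null model, $\lambda_{\min}(H_p)\to-\delta_e$. For $\delta>\delta_e$ and $g=g(\delta)$,*
$$\frac kM\operatorname{tr}\big(J_i(H_p+\delta I)^{-1}J_j(I-P)\big)\to g\,(I-\Gamma_{p_g})_{ij}.$$

The proof is in Appendix B.

**Lemma 3.4.** *In the model (2.1), fix $p\in\mathcal R$ and $\delta>\delta_e$. With $g=g(\delta)$, put*
$$\sigma=\frac{\mu-K(p_\star,p_g)}g,\qquad\sigma'=\frac{\mu-\kappa(\alpha,b_g)-\kappa(\beta,a_g)-(k-2)\kappa(\beta,b_g)}g,$$
*where $\sigma'=\infty$ if $k=1$. Then $\sigma'>\sigma$, and the following hold.*

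*(a) If $\sigma<0$, then $H_p+\delta I$ has a negative eigenvalue w.h.p. If also $\sigma'>0$, all its other eigenvalues are positive w.h.p.*

*(b) If $\sigma>0$, then $H_p+\delta I\succeq cI$ w.h.p., and its inverse $G$ satisfies*
$$U^TGU\to\frac{ss^T}\sigma+\frac{I-ss^T}{\sigma'},\qquad u^TPGu\to\frac{\alpha a_g}{\gamma\chi(\alpha,a_g)\,\sigma}.$$

*Proof.* The function $\kappa$ is positive for arguments on the same side of $\gamma$ and negative for arguments on opposite sides. This gives $\sigma'>\sigma$.

Extend $o_1=s$ to an orthonormal basis $o_1,\dots,o_k$. Let $(t_l,\eta_l,\phi_l)$ equal $(\alpha,a_g,\phi(a))$ for $l=1$ and $(\beta,b_g,\phi(b))$ for $l>1$. Put $\omega_l=(1-\gamma)/(g(1-\eta_l))$. From $\phi(\eta_l)=g\phi_l$ and $\Delta(g)=\delta$ we obtain
$$\omega_l+\phi_l=\frac\gamma{g\eta_l}>0,\qquad\ell+\delta=\frac{\mu-k}g+\sum_l\omega_l. \tag{3.5}$$

Write $x\in\operatorname{range}(J)$ as $U\xi+x'$ with $U^Tx'=0$. By (3.3),
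$$x^T(H_p+\delta I)x=(\ell+\delta)\|\xi\|^2+x'^T(H'+\delta I)x'+\sum_j\zeta_j^T\Theta_p\zeta_j.$$
Here $(\zeta_j)_i=\sqrt k\,(Yo_j)^TJ_ix$, and $H'$ is (3.1) formed from $P'$ on $\operatorname{range}(U)^\perp$. Introduce the linear functionals
$$d_{lj}=\sqrt k\,o_l^T\operatorname{diag}(\xi)o_j,\qquad h_{lj}=\sqrt k\sum_i(o_l)_i(Wo_j)^TJ_ix'.$$
Since $\Gamma\to\Gamma_\star$, we have $o_l^T\zeta_j=\sqrt{t_j}\,d_{lj}+\sqrt{1-t_j}\,h_{lj}$, up to a linear form in $(\xi,h)$ with coefficients $o_P(1)$.

By Lemma 3.1(a), $P'$ is uniform on $\operatorname{range}(U)^\perp$, and $W$ is a uniform frame in its kernel there. Lemma 3.3 therefore applies to $H'$, and $H'+\delta I\succeq cI$ w.h.p. Quadratic forms in a uniform frame concentrate at normalized traces. Consequently the Gram matrix of the $k^2$ functionals $h_{lj}$ with respect to $(H'+\delta I)^{-1}$ tends to the diagonal matrix with entries $1/\omega_l$.

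It follows that $x^T(H_p+\delta I)x$ is the direct sum of a positive definite form and a form in $(\xi,h)$ that converges to
$$\mathcal Q=(\ell+\delta)\|\xi\|^2+\sum_{l,j}\Big[\omega_lh_{lj}^2+\phi_l\big(\sqrt{t_j}\,d_{lj}+\sqrt{1-t_j}\,h_{lj}\big)^2\Big]. \tag{3.6}$$

By (3.5), each bracket is strictly convex in $h_{lj}$, and
$$\frac{t_j}{\omega_l+\phi_l}+\frac{1-t_j}{\omega_l}=g\chi(t_j,\eta_l).$$
The minimum of the bracket is thus $\big(1/(g\chi(t_j,\eta_l))-\omega_l\big)d_{lj}^2$. At the minimizer,
$$\sqrt{t_j}\,d_{lj}+\sqrt{1-t_j}\,h_{lj}=\frac{\sqrt{t_j}\,\eta_l}{\gamma\chi(t_j,\eta_l)}\,d_{lj}. \tag{3.7}$$

The symmetric array $d$ satisfies $d_{11}=s^T\xi$, $\sum_jd_{1j}^2=\|\xi\|^2$ and $\sum_{l,j}d_{lj}^2=k\|\xi\|^2$. Using (3.5), we find
$$\min_h\mathcal Q=\frac1g\Big(\mu\|\xi\|^2-\sum_{l,j}\kappa(t_j,\eta_l)d_{lj}^2\Big)=\sigma(s^T\xi)^2+\sigma'\big(\|\xi\|^2-(s^T\xi)^2\big),$$
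where the last term is absent for $k=1$. This Schur complement gives the signs of the eigenvalues and the limit of $U^TGU$. The bound $\succeq cI$ follows by decreasing $\delta$ slightly.

Finally, $x=Gu$ minimizes $x^T(H_p+\delta I)x-2d_{11}$. Hence $d_{11}\to1/\sigma$ and (3.7) holds in the limit. Since $u^TPx=\sqrt\alpha\,o_1^T\zeta_1+o_P(1)$, the last claim follows. ∎

*Proof of Theorem 2.1.* Take $p=p_\star$. The hypothesis and (3.4) give $g_e<1$, $\delta_e<0$, $g(0)=g_\star$ and
$$\sigma=\frac\delta{1-g(\delta)}. \tag{3.8}$$
Apply Lemma 3.4 for small $\delta$ of both signs. The lowest eigenvalue of $H$ tends to zero, and the others exceed some $c>0$ w.h.p.

Let $\psi$ be the lowest unit eigenvector. Multiply the limits in Lemma 3.4(b) by $\delta$, let $\delta\downarrow0$, and use (A.1). This gives
$$U^T\psi\psi^TU\to(1-g_\star)ss^T,\qquad(\psi^Tu)(\psi^TPu)\to\alpha-g_\star\alpha_{g_\star}>0. \tag{3.9}$$

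On $\psi^\perp$ the inverse of $H$ is bounded w.h.p. Lemma 3.2 therefore shows that, for every bounded $x=x(P)$,
$$x^Tu=(x^T\psi)(\psi^Tu)+o_P(1). \tag{3.10}$$
Taking $x=P\psi$ gives $\|Q^T\psi\|^2(\psi^Tu)^2\to\alpha-g_\star\alpha_{g_\star}$. Next take $x=Q\hat z$, and use Lemma 3.1(c) with $Us=u$. This proves (2.6) with $Q^T\psi/\|Q^T\psi\|$ in place of $z_H$.

To pass from $H$ to $F$, we show that $D\succeq cI$ w.h.p. If $k=1$, then $\ell>0$ and so $\pi_\star>0$. If $k\ge2$, let $x$ be a unit vector in block $i$, and choose $j\le k$ with $j\ne i$. Then $(x^T\psi)^2\le1-(u_j^T\psi)^2$, so (3.9) and the spectral gap give $x^THx\ge c$. The claim follows because $D$ is block diagonal and $k\phi(\beta)D\succeq H$.

By (3.2),
$$D^{-1/2}HD^{-1/2}=k\phi(\beta)\big(I-\nu^{-1}D^{-1/2}Q_sQ_s^TD^{-1/2}\big).$$
The matrix $D^{-1/2}Q_sQ_s^TD^{-1/2}$ has the same nonzero eigenvalues as $F$. The congruence changes eigenvalues by factors bounded above and below, which proves (a) in the model (2.1). In the null model $H\succeq cI$ w.h.p. by Lemma 3.3, and the same congruence applies.

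Finally, $H\psi\to0$ means that $\psi=\nu^{-1}D^{-1}Q_sQ_s^T\psi+o_P(1)$. Thus $Q_s^T\psi=Q^T\psi/\sqrt k$ is an approximate eigenvector of $F$ for $\nu$, with norm bounded below. By the gap, $z_H=\pm Q^T\psi/\|Q^T\psi\|+o_P(1)$ and $\hat u=\pm\psi+o_P(1)$. This proves (b), and (c) follows from (3.9) and (3.10). ∎

*Proof of Theorem 2.2.* Again take $p=p_\star$. Now $g_e\ge1$, and $g(\delta)\uparrow1$ as $\delta\downarrow0$. For every $\delta>0$, (3.8) holds and Lemma 3.4(b) applies. Using it also at $\delta/2$ gives $\delta\|G\|\le2$ w.h.p. For a unit vector $x=x(P)$,
$$|x^Tu|\le|(Gx)^THu|+\delta|x^TGu|\le o_P(1)+\sqrt{2\delta\,u^TGu}=\sqrt{2(1-g(\delta))}+o_P(1).$$
Letting $\delta\downarrow0$ and applying Lemma 3.1(c) proves the first claim.

Suppose that the inequality is strict. Then $\delta_e<0$, $g(0)=1$ and $\sigma>0$ at $\delta=0$, so $H\succeq cI$ w.h.p. We use two facts about Haar measure on $SO(M)$ with the Frobenius metric [17, Ch. 5]. A 1-Lipschitz function deviates by $t$ from its median with probability at most $Ce^{-cMt^2}$. A smooth probability density $\mathcal L$ satisfies the logarithmic Sobolev inequality
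$$\int\mathcal L\log\mathcal L\le\frac CM\int\mathcal L\,\|\nabla\log\mathcal L\|^2. \tag{3.11}$$

Replace $\Gamma$ by $\Gamma_\star$ in the last expression of (3.3). By Lemma 3.1(b), this changes $H$ by more than a fixed amount with probability $O(1/M)$. After the replacement, $\lambda_{\min}(H)$ is a $C$-Lipschitz function of a Haar rotation of $\operatorname{range}(U)^\perp$, and its law does not depend on $U$. Hence, for a smaller $c$, $\mathbb P(\lambda_{\min}(H)<c)=O(1/M)$. Since $\|\mathcal M\|_F\le1$, Lemma 3.2 gives $\mathbb E\|\mathcal M\|_F^2=O(1/M)$.

Let $\mathcal L=\mathbb E_Uf$ be the density of $P$ given $\Xi$, lifted to $SO(M)$. Along a rotation with skew-symmetric generator $Z$, the derivative of $\log f$ is $-\frac M2\operatorname{tr}(U\hat\Theta U^T(ZP-PZ))$. Therefore
$$\|\nabla\log\mathcal L\|\le M\,\big\|\mathbb E[U\hat\Theta U^T\mid P,\Xi]\big\|_F.$$
We have $U\Theta U^T=k\sum\Theta_{ij}J_iuu^TJ_j$. Average (3.11) over $\Xi$ and use convexity of relative entropy. The relative entropy of the law of $P$ with respect to the null law is at most
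$$CM\big(\mathbb E\|\mathcal M\|_F^2+\mathbb E\|\hat\Theta-\Theta\|^2\big)=O(1).$$
An event determined by $P$ with null probability $\epsilon$ thus has probability at most $C/\log(1/\epsilon)$ under (2.1). ∎

## 4. The parameter $\pi$

We now consider a common feature in the balanced model, with $k=N\ge3$ and hence $\mu=1$. Define the injective map
$$\Phi(a,b)=\frac{\gamma-b}{\sqrt{\gamma(1-\gamma)}}\Big(\sqrt{N-2},\ \sqrt{N-1}\,\frac{a-\gamma}{\sqrt{\gamma(1-\gamma)}}\Big)^T.$$
Clearing denominators gives
$$1-K(p,p')=\frac{1-\Phi(p)^T\Phi(p')}{\chi(a,a')\chi(b,b')}. \tag{4.1}$$
The feature is therefore recoverable exactly when $\|\Phi(p_\star)\|>1$.

As in (3.2), $H_p$ linearizes the HO-GSVD with the parameter and eigenvalue
$$\pi(p)=\frac{\ell}{N\phi(b)},\qquad\nu(p)=\frac{\phi(b)}{\phi(b)-\phi(a)}.$$
The next theorem shows that a fixed $\pi$ responds to only one component of the planar vector $\Phi(p_\star)$.

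**Theorem 4.1.** *Let the model be balanced with $k=N\ge3$, and fix $\pi>0$. There is a unique $p^\pi\in\mathcal R$ with $\pi(p^\pi)=\pi$ and $\|\Phi(p^\pi)\|=1$. In the null model,*
$$\lambda_{\min}(T_\pi)\to\tau_e:=\frac{1-\nu(p^\pi)}\pi.$$
*In the model (2.1) the following hold.*

*(a) If $\Phi(p_\star)^T\Phi(p^\pi)>1$, then $\lambda_{\min}(T_\pi)<\tau_e-c$ w.h.p.*

*(b) If $\Phi(p_\star)^T\Phi(p^\pi)<1$, then $\lambda_{\min}(T_\pi)\to\tau_e$, and the lowest unit eigenvector $z$ satisfies $z^Tz_\star\to0$.*

*Proof.* The equation $\pi(p)=\pi$ reads
$$\frac{1-\gamma}{1-a}=N\pi\phi(b)+(N-1)\frac{\gamma-b}{1-b}. \tag{4.2}$$
It defines a curve in $\mathcal R$ along which $a$ increases from $\gamma$ to $1$ and $b$ decreases from some $b_0$ to $0$. Along this curve $K(p,p)$ increases strictly. Its initial value is
$$(N-1)\kappa(b_0,b_0)\le(N-1)\frac{\gamma-b_0}{1-b_0}<1,$$
and its final value is $1+(N-2)\gamma>1$. This proves existence and uniqueness.

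For $p=p^\pi$ we have $g_e=1$ and $\delta_e=0$. Use the congruence from the proof of Theorem 2.1, now with $D\succeq\pi I$ and $F=I-\pi T_\pi$. Lemma 3.3 gives the null limit. As $\delta\downarrow0$, $\sigma$ tends to $1-K(p_\star,p)$, so (4.1) and Lemma 3.4(a) prove (a).

In case (b), Lemma 3.4(b) gives $\lambda_{\min}(H_p)\ge-o_P(1)$. The compression $H'$ gives the reverse inequality, so $\lambda_{\max}(F)\to\nu(p)$. The bounded vector $x=D^{-1}Qz$ then satisfies $H_px\to0$ and $Px=\lambda_{\max}(F)Qz$.

The forms (3.6) are uniformly positive definite as $\delta\downarrow0$. The coordinates of $x$ therefore obey $c(\|\xi\|^2+\|h\|^2)\le\delta\|x\|^2+o_P(1)$ for every small $\delta$. Hence $u^TPx\to0$, and Lemma 3.1(c) gives $z^Tz_\star\to0$. ∎

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $\pi$ differs from the value of $\pi_\star$ at $\varepsilon_c$. For all $\varepsilon<\varepsilon_c$ sufficiently close to $\varepsilon_c$, the lowest eigenvector of $T_\pi$ has limiting accuracy zero, whereas $\pi_\star$ gives $q_\star>0$.*

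*Proof.* At $\varepsilon_c$, the vectors $\Phi(p_\star)$ and $\Phi(p^\pi)$ are distinct unit vectors. Their inner product is below one, and it remains so for nearby $\varepsilon$. ∎

## 5. Comparison with the standard HO-GSVD and GSVD

The standard HO-GSVD also misses recoverable features.

**Corollary 5.1.** *Let the model be balanced with $k=N\ge3$ and $N\gamma<1$, so that $T_0$ exists. For all $\varepsilon<\varepsilon_c$ sufficiently close to $\varepsilon_c$, the eigenvalue $\lambda_{\min}(T_0)$ has the same limit under (2.1) as in the null model.*

*Proof.* By (4.2), $N\pi\phi(b^\pi)\ge1-(N-1)\gamma>0$, so $b^\pi\to0$ as $\pi\downarrow0$. The unit vectors $\Phi(p^\pi)$ therefore stay away from the value of $\Phi(p_\star)$ at $\varepsilon_c$. Theorem 4.1(b) applies for all small $\pi$ on one fixed neighborhood of $\varepsilon_c$.

In both models, the standard bounds on extreme singular values of Gaussian matrices give $\tilde A_i^T\tilde A_i\succeq cMI$ and $\|\tilde A\|^2\le CM$ w.h.p. Thus $Q_i^TQ_i\succeq cI$ and $\|T_\pi-T_0\|\le C\pi$. Let $\pi\downarrow0$. ∎

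For $k=N=2$ we have $K(p_\star,p_\star)<1=\mu$ at every positive noise level. In the balanced model, neither the GSVD nor any other equivariant method can recover a common feature from two datasets. With three datasets, recovery is possible at small noise.

For $k=1$, $F$ is an increasing function of $Q_1^TQ_1$. The optimal estimator of an isolated feature is then the extremal GSVD vector of $A_1$ against the stack of the other matrices. This case is a two-sample problem of the kind studied in [6].

## 6. Computing the parameter

Given $\pi_\star$, the estimate $v_H$ requires a QR factorization, the $k$ shifted systems in (2.5) and one extremal eigenvector. For a common feature, $\rho$ and $\varepsilon$ need not be known. Parameter-free spectral methods for other two-view models are given in [13].

**Proposition 6.1.** *Assume the hypotheses of Theorem 2.1 with $k=N\ge3$, and put $\Phi_\star=\Phi(p_\star)$. Let $\mathcal C\subset\{p\in\mathcal R:\|\Phi(p)\|<1\}$ be a compact set whose image under $\Phi$ contains $\Phi_\star/\|\Phi_\star\|^2$ in its interior. Let $\hat p$ minimize $\|\Phi(p)\|$ over the $p\in\mathcal C$ with $\lambda_{\min}(H_p)\le0$. Then*
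$$\hat\pi=\pi\Big(\Phi^{-1}\big(\Phi(\hat p)/\|\Phi(\hat p)\|^2\big)\Big)\to\pi_\star,$$
*and the top eigenvector of (2.5), formed with $\hat\pi$, attains the accuracy $q_\star$.*

Every sufficiently large compact set $\mathcal C$ qualifies, because $\Phi(\mathcal R)$ is open and is mapped into itself by contractions towards the origin.

*Proof.* For $p\in\mathcal C$ we have $\delta_e<0$ and $g(0)=1$. Suppose that $1-\Phi_\star^T\Phi(p)\ne0$. By Lemma 3.4 and (4.1), $\lambda_{\min}(H_p)$ has the sign of this number and is bounded away from zero w.h.p. Since $H_p$ is Lipschitz in $p$ uniformly in $M$, this holds uniformly on compact subsets of $\mathcal C$ that avoid the line $\Phi_\star^T\Phi=1$.

The point of the half-plane $\Phi_\star^T\Phi\ge1$ nearest to the origin is $\Phi_\star/\|\Phi_\star\|^2$. Hence $\Phi(\hat p)$ converges to this point, and $\hat\pi\to\pi_\star$. The last claim follows from $D\succeq cI$ and the gap in Theorem 2.1(a). ∎

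## 7. Application

The image example in [3] has $N=4$, $n=3072$, $M=3996$ and nearly equal $m_i$. We evaluate our formulas at the nearby ratio $\gamma=3/4$ with $\rho=1$, without claiming that images follow (2.1).

A common feature is recoverable up to $\varepsilon_c^2\approx0.42$. The optimal parameter is $1$ in the limit of zero noise and about $0.28$ at the threshold. The value $\pi=1/4$ used in [3] is thus close to the best one for the faintest recoverable features.

For an isolated feature, $K(p_\star,p_\star)<1-\gamma\le\mu$, so recovery is impossible at any positive noise level. A dimension count explains this. The matrices other than $A_i$ have only $M-m_i$ rows, which leaves at least $n-M+m_i$ directions isolated in $A_i$. For the sizes in [3] these numbers sum to $300$, exactly the dimension of the isolated subspace reported there.

## 8. Conclusion

In the balanced Gaussian model, the regularized HO-GSVD with parameter $\pi_\star$ extracts all the correlation with a shared feature that is available to an equivariant method. Its threshold is the exact threshold for equivariant estimation and for invariant detection. For a common feature in three or more matrices, no other fixed positive parameter reaches that threshold.

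The results concern one feature, with signal and noise sharing the unknown column basis. They do not cover estimators that use prior knowledge of that basis. For unequal row dimensions or generalized singular values, Theorem 2.3 identifies the weights and shifts, but the exact threshold and accuracy remain open.

## Appendix A. Scalar identities

Let $\eta=t_g$, and note that
$$\chi(t,\eta)=\frac{t\eta}\gamma+\frac{(1-t)(1-\eta)}{1-\gamma}.$$
The equation $\phi(\eta)=g\phi(t)$ says that
$$y:=\frac\gamma{g\eta}-\frac\gamma t=\frac{1-\gamma}{g(1-\eta)}-\frac{1-\gamma}{1-t}.$$
Hence $t-g\eta=yg\,t\eta/\gamma$ and $(1-t)-g(1-\eta)=yg(1-t)(1-\eta)/(1-\gamma)$. Adding these gives $1-g=yg\chi(t,\eta)$. Using also $t\phi(t)=1-(1-\gamma)/(1-t)$, we obtain
$$t-gt_g=\frac{(1-g)\,t\,t_g}{\gamma\chi(t,t_g)},\qquad\phi(t)(t_g-t)=\frac{1-g}g\,\kappa(t,t_g). \tag{A.1}$$

Apply the second identity with $(t_g,h)$ in place of $(t,g)$, and let $h\to1$. This gives $\frac d{dg}\big(\phi(t)t_g\big)=-\kappa(t_g,t_g)/g^2$. Both formulas in (3.4) follow.

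## Appendix B. The spectrum in the null model

We use the following strong convergence theorem [16, Sec. 4.2]. Suppose that the normalized traces and norms of all self-adjoint polynomials in some deterministic matrices converge to those of elements of a von Neumann algebra with a faithful trace. Then the same holds almost surely after adjoining a matrix from the Gaussian orthogonal ensemble, whose limit is a free semicircular element.

An $M\times n$ Gaussian matrix $X$ is a corner of such a matrix, cut out by coordinate projectors. Since $\gamma<1$, the nonzero spectrum of $XX^T/M$ stays away from zero. Hence $P$ is a continuous function of $XX^T/M$. Normalized traces of polynomials in $P,J_1,\dots,J_k$ therefore have deterministic limits. Moreover, $\lambda_{\min}(H_p)$ tends to the left endpoint $-\delta_0$ of the limiting spectral measure. The formula for this endpoint is of the type obtained for free operators in [18]; we derive it directly.

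*Proof of Lemma 3.3.* For $\delta>\delta_0$ let $G=(H_p+\delta I)^{-1}$, and put
$$\hat g=\lim\frac1M\operatorname{tr}G,\qquad\hat\Gamma_{ij}=\lim\frac kM\operatorname{tr}(J_iGJ_jP).$$
By symmetry between the blocks, $\frac kM\operatorname{tr}(J_iG)\to\hat g$.

Let $w$ be a uniform unit vector in $\ker P$. Then $P^+=P+ww^T$ is uniform of rank $n+1$, and given $P^+$ the vector $w$ is uniform in its range. Let $G^+$ be the corresponding resolvent, and put $V=\sqrt k\,[J_1w,\dots,J_kw]$. Concentration of quadratic forms gives
$$V^TGV\to S:=\frac{\hat gI-\hat\Gamma}{1-\gamma},\qquad V^TG^+V\to S^+:=\frac{\hat\Gamma}\gamma.$$
Both limits are positive definite, because $V^TV\to\mu I$.

Replacing $P$ by $P^+$ adds $V\Theta_pV^T$ to $H_p$. The resolvent identity gives $S-S^+=S\Theta_pS^+$, which is $\phi(\hat\Gamma/\hat g)=\hat g\Theta_p$. Thus $\hat\Gamma=\hat g\,\Gamma_{p_{\hat g}}$. Taking the trace of $G(H_p+\delta I)=J$ gives $(\ell+\delta)\hat g+\operatorname{tr}(\Theta_p\hat\Gamma)=\mu$, which is $\Delta(\hat g)=\delta$.

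As a function of $\delta$, the Stieltjes transform $\hat g$ decreases continuously and strictly to zero. It must therefore lie on the decreasing branch of $\Delta$. Hence $\delta_0\ge\delta_e$ and $\hat g=g(\delta)$.

If $\delta_0>\delta_e$, then $g(\delta)$ would continue this Stieltjes transform real-analytically across $\delta_0$. By Stieltjes inversion the spectral measure would have no mass near $-\delta_0$, a contradiction. Thus $\delta_0=\delta_e$, and the formula for $\hat gI-\hat\Gamma$ completes the proof. ∎
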